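# Potentially Optimal Joint Actions Weighting under Partial Observability: Sampling Instead of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Potentially Optimal Joint Actions Weighting (POW) trains a factorized value function only on the joint actions that a centralized module recognizes as potentially optimal. Its guarantee treats each joint history separately. A decentralized agent, however, must act identically in all situations it cannot tell apart, and different actions may be recognized in each. We ask what POW learns in that case, assuming converged recognition and a small tolerance.

For additive, monotonic and complete factorizations with a state bias, a policy is stable if and only if it is optimal for a centralized controller. If no decentralized policy meets this standard, none is stable. With additive mixing, gradient training instead behaves like herding: the empirical distribution of its greedy policies approaches an explicit polytope of *balanced* distributions.

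In one-step problems, balanced distributions have at most $k$ times the optimal regret for one agent with $k$ actions. Under uniform exploration the factor is $n+1$ for $n$ agents with all-or-nothing payoffs. Both factors are sharp, and no factor exists in general. With two agents and three actions, long-run regret can be at least $1/9$ from every initialization, while unweighted training reaches an exponentially small regret.

## 1 Introduction

Value factorization is a standard way to train cooperative agents centrally and execute them separately. VDN (Sunehag et al., 2017) adds individual utilities, QMIX (Rashid et al., 2020a) mixes them monotonically, and QPLEX (Wang et al., 2021b) represents every joint value consistent with their greedy actions. All three can settle on a suboptimal joint action. Weighted QMIX (Rashid et al., 2020b) counters this by emphasizing good joint actions in the loss.

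POW (Huang et al., 2024) chooses the emphasized actions with a recognition module $Q_r$. The module places a horizontal plane through the action values. Only the greedy joint action and the actions that reach the plane are used for training. The plane is meant to rise until only optimal joint actions remain.

The argument for this considers one joint history at a time. In a Dec-POMDP, one individual utility serves many joint histories, and their recognized sets may demand different actions from it. This raises a question that we have not found addressed:

> *What does POW learn when the joint actions it recognizes cannot all be executed by one decentralized policy?*

One might expect it to settle on a compromise. We show that it does not settle. The plane is exactly the mean of the target over the recognized set, and the greedy action is the only recognized action below it. Situations in which the policy is wrong therefore push it away. Situations in which it is right supply no opposing force, however likely they are.

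Our contributions are the following.

- We determine all stable policies of POW in every finite-horizon Dec-POMDP, for every exploration rate and every factorization containing the additive models with a state bias (Theorem 1).
- We describe the long-run behavior of gradient training by linear balance equations. The finite-time bound has no explicit dependence on the numbers of histories or joint actions (Theorem 2).
- We derive two sharp regret guarantees from these equations (Theorem 3). We also show that two agents suffice to amplify an exponentially rare conflict into constant regret (Theorem 4).

## 2 Preliminaries

Consider a finite Dec-POMDP with finite horizon (Oliehoek and Amato, 2016). It has $n$ agents with $k\ge2$ actions each, and $N=k^n$ joint actions. A *context* $x$ is the input of the centralized networks: the joint history, with or without the current state. We keep only contexts reachable under some sequence of actions. Agent $i$ sees its own history $\tau_i(x)$.

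A *policy* is always deterministic and decentralized, so $\pi(x)=(\pi_i(\tau_i(x)))_{i=1}^n$. Its action value is $Q^\pi(x,a)$. We call $\pi$ *centrally optimal* if it is optimal from every context for a controller who observes the context. By backward induction, this is equivalent to
$$\pi(x)\in\arg\max_a Q^\pi(x,a)\qquad\text{for all }x.$$

Data come from agents acting independently and $\epsilon$-greedily around the current policy, with $0<\epsilon\le1$. We write $\mu_\pi(a\mid x)>0$ for the action distribution and $d_\pi(x)>0$ for the normalized context distribution.

In a *one-step* problem, $d_\pi=\rho$ and $Q^\pi=Q$ do not depend on $\pi$. There we define
$$\mathrm{Reg}(\pi)=\mathbb E_{x\sim\rho}\big[\max_aQ(x,a)-Q(x,\pi(x))\big],\qquad \mathrm{OPT}=\min_\pi\mathrm{Reg}(\pi).$$
For a distribution $p$ over policies, $\mathrm{Reg}(p)$ is the mean regret.

**POW.** We analyze POW with its auxiliary networks converged. For the greedy policy $\pi$, the unrestricted critic then supplies the target $Q^\pi$. As in Huang et al. (2024), $Q_r$ is the least-squares fit to the target subject to
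$$Q_r(x,a)\le Q_r(x,\pi(x))\qquad\text{for all }x,a,$$
and ties between utilities are broken infinitesimally. For a tolerance $C\ge0$, the recognized set is
$$A_r(x)=\{a:Q_r(x,a)\ge Q_r(x,\pi(x))-C\}.$$
Other actions have weight $\alpha=0$, the value used in both the theory and the experiments of that paper. A candidate $f$ for $Q_{tot}$ therefore has loss
$$\mathcal L_\pi(f)=\frac12\sum_xd_\pi(x)\sum_{a\in A_r(x)}\mu_\pi(a\mid x)\big(f(x,a)-Q^\pi(x,a)\big)^2. \tag{1}$$
An *additive model* is a function $f(x,a)=b(x)+\sum_iQ_i(\tau_i(x),a_i)$. The bias $b$ plays the role of the state-value term in QMIX and QPLEX.

## 3 Analysis

### 3.1 Overview

Fix $\pi$ and $x$, drop them from the notation, and write $\hat a=\pi(x)$. Lemma 1 in Appendix B shows that the height $V=Q_r(\hat a)$ of the plane is the unique solution of
$$\mu(\hat a)\big(V-Q(\hat a)\big)=\sum_{a\ne\hat a}\mu(a)\big(Q(a)-V\big)_+ . \tag{2}$$

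**Definition 1 (Recognition flow).** The flow from $\pi(x)$ to $a$ is
$$F_\pi(x,a)=\mu_\pi(a\mid x)\big(Q^\pi(x,a)-V_\pi(x)\big)_+ .$$

The flow in a context vanishes exactly when the greedy action maximizes $Q^\pi(x,\cdot)$.

Let $C_0>0$ be the smallest positive value of $V_\pi(x)-Q^\pi(x,a)$ over all $\pi$, $x$ and $a\ne\pi(x)$, or $\infty$ if there is none. **We assume $0\le C<C_0$, except in Theorem 1(c).** Then $A_r=\{\hat a\}\cup\{a:Q(a)\ge V\}$, and (2) gives, for every function $h$,
$$\sum_{a\in A_r}\mu(a)\big(Q(a)-V\big)h(a)=\sum_aF(a)\big(h(a)-h(\hat a)\big). \tag{3}$$
On the recognized set, the target thus has nonpositive covariance with every function that is maximal at the greedy action. Our results rest on this fact.

### 3.2 Stable Policies

**Definition 2 (Stable policy).** A policy $\pi$ is *stable* for a function class $\mathcal F$ if some minimizer of $\mathcal L_\pi$ over $\mathcal F$ is maximal at $\pi(x)$ in every context.

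This is the weaker of the two notions of Tao et al. (2026), applied to whole policies. Exact alternation of recognition and fitting can stop only at a stable policy.

**Theorem 1 (Characterization of stable policies).** *Let $\mathcal F$ contain all additive models.*

*(a) A policy is stable if and only if it is centrally optimal.*

*(b) Let $f$ be maximal at $\pi(x)$ in every context. Suppose that $\mathcal L_\pi$ is stationary at $f$ under rescaling of $f$ and under changes of the bias. Then $f(x,\cdot)=V_\pi(x)$ on $A_r(x)$ for every $x$. In particular, if each $f(x,\cdot)$ has a unique maximizer, then $\pi$ is centrally optimal.*

*(c) Let $C\ge0$ be arbitrary, and let $\mathcal F$ contain all context-dependent monotonic mixtures of utilities. Every stable policy satisfies*
$$\sum_xd_\pi(x)\,\mu_\pi(\pi(x)\mid x)\big(V_\pi(x)-Q^\pi(x,\pi(x))\big)^2\le C^2 .$$
*Hence a one-step problem with $\epsilon=1$ and $\mathrm{OPT}>2C\sqrt N$ has no stable policy.*

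Part (a) confirms that POW has no suboptimal stable policies, even with additive mixing and little exploration. It also shows that the best decentralized policy is unstable as soon as hidden information would be useful in one context, however rare. Part (b) does not require global minimization, so it also restricts the points at which gradient training can stop.

### 3.3 Iterative Weighted Training

Collect the utilities of an additive model in a vector $\theta$, with one coordinate $(i,\tau_i,z)$ for each agent, history and individual action $z$. Let $\phi(x,a)$ be the indicator vector of the $n$ coordinates used by $(x,a)$.

At step $t$, let $\pi_t$ be greedy for $\theta_t$. Set $f_t=b_t+\langle\theta_t,\phi\rangle$, where the bias $b_t$ minimizes $\mathcal L_{\pi_t}$. Draw $x\sim d_{\pi_t}$, $a\sim\mu_{\pi_t}(\cdot\mid x)$ and a target $y$ with conditional mean $Q^{\pi_t}(x,a)$. Then update
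$$\theta_{t+1}=\theta_t+\eta g_t,\qquad g_t=\mathbf 1[a\in A_r(x)]\,\big(y-f_t(x,a)\big)\,\phi(x,a). \tag{4}$$
We also allow $g_t$ to be a minibatch average or the full expectation. All targets lie in an interval of length $R$.

**Definition 3 (Balanced distribution).** Let
$$v(\pi)=\sum_xd_\pi(x)\sum_aF_\pi(x,a)\big(\phi(x,a)-\phi(x,\pi(x))\big). \tag{5}$$
A distribution $p$ over policies is *balanced* if $v(p):=\mathbb E_{\pi\sim p}\,v(\pi)=0$.

Balance says that, for every agent and history, the mean flow into each action equals the mean flow out of it.

**Theorem 2 (Long-run behavior of weighted training).** *Let $\eta\le1/(2n)$, and let $p_T$ be the empirical distribution of $\pi_0,\dots,\pi_{T-1}$. Put*
$$B=\frac{\|\theta_0\|^2}{\eta T}+2n\eta R^2,\qquad \Gamma=\sqrt B\Big(\sqrt n+\frac4{\sqrt{\eta T}}\Big).$$

*(a) We have $\mathbb E\|v(p_T)\|\le\Gamma$. As $\eta\to0$ and $\eta T\to\infty$, the distance from $p_T$ to the set of balanced distributions tends to zero in probability. This set is a nonempty polytope. It contains the point mass at $\pi$ if and only if $\pi$ is centrally optimal.*

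*(b) In a one-step problem, suppose that every optimal joint action of some context $x$ has $a_i=z$. Then every balanced distribution plays $z$ at $\tau_i(x)$ with positive probability. Moreover, the gap*
$$\max_{z'}\theta_t(i,\tau_i(x),z')-\theta_t(i,\tau_i(x),z)$$
*has expected time average at most $KB$, where $K$ depends only on the problem and on $\epsilon$.*

If no policy is centrally optimal, a small step size therefore does not make the changes of policy die out. Every action that is needed in some hidden situation becomes nearly tied for first place and keeps a positive share of the time. This is the behavior of herding (Welling, 2009), whose iterates are samples that satisfy moment equations.

### 3.4 Regret of Balanced Distributions

**Theorem 3 (Sharp regret factors).** *Consider a one-step problem and a balanced distribution $p$.*

*(a) If $n=1$, then $\mathrm{Reg}(p)\le k\cdot\mathrm{OPT}$ for every $\epsilon$. The factor $k$ cannot be lowered, even for problems with a unique balanced distribution.*

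*(b) Let $\epsilon=1$, $\Delta>0$ and $1\le\kappa\le2$. Suppose that each context has a unique optimal joint action $a^*(x)$, and that every other joint action is worse by an amount in $[\Delta,\kappa\Delta]$. Then*
$$\mathrm{Reg}(p)\le(1+\kappa n)\,\mathrm{OPT}.$$
*For $\kappa=1$, balance is equivalent to probability matching:*
$$\Pr_{\pi\sim p}[\pi_i(\tau_i)=z]=\Pr_{x\sim\rho}[a_i^*(x)=z\mid\tau_i(x)=\tau_i]\qquad\text{for all }i,\tau_i,z.$$
*In that case no factor below $n+1$ holds for all balanced distributions.*

The predator–prey payoff table of Huang et al. (2024) satisfies the condition in (b) with $\kappa=3/2$. All proofs are in Appendix B.

## 4 Examples

The examples below are solved analytically.

### 4.1 Matrix Game with a Hidden State

One agent must guess a hidden bit that equals 1 with probability $\delta\in(0,1/2)$. A correct guess pays 1 and a wrong guess pays 0, so $\mathrm{OPT}=\delta$.

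When the greedy guess is right, it is the only recognized action and the bias fits it. When it is wrong, both actions are recognized. Exact minimization of (1) therefore switches the guess in every round, for an average regret of $1/2$ whatever $\delta$ is. By Theorems 2 and 3, gradient training guesses 1 with long-run frequency $\delta$ and has regret $2\delta(1-\delta)$.

### 4.2 Dec-Tiger

Take the horizon-one Dec-Tiger problem (Nair et al., 2003) with $\epsilon=1$ and $C=0$. Each of two agents listens (L) or opens one of two doors. The door is good (G) or bad (B) with equal probability. The best policy is to listen, with return $-2$.

Let $h(a)$ count the listeners, and put $D=9\sum_aF(a)(h(a)-h(\hat a))$. Equation (2) gives:

| Greedy joint action | GG | GL | LL | BB | GB | BL |
|---|---|---|---|---|---|---|
| Payoff | 20 | 9 | −2 | −50 | −100 | −101 |
| Plane $V$ | 20 | 14.5 | 9 | −2.8 | −12.8 | −13 |
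| $D$ | 0 | −5.5 | −22 | 25.2 | 65.2 | −22 |

Averaging over the hidden state gives the return $J$ and the mean $\bar D$ of each kind of policy:

| Policy | Both listen | Same door | Different doors | One listens |
|---|---|---|---|---|
| $J$ | −2 | −15 | −100 | −46 |
| $\bar D$ | −22 | 12.6 | 65.2 | −13.75 |

Every column satisfies $J+\frac38\bar D\le-10.25$. Since $h$ is additive, balance forces $\mathbb E\bar D=0$. The long-run return is therefore at most $-10.25$.

### 4.3 Relay Game

The next example shows how errors spread between agents. There are sites $0,\dots,L+1$ and contexts $0,\dots,L$. In context $j$, the two agents stand at sites $j$ and $j+1$, with agent 1 at the even site. Each observes only its own site, so a policy assigns an action in $\{0,\dots,k-1\}$ to every site.

A site in $\{1,\dots,L\}$ is *active* if its action is nonzero. Site 0 is always active, and site $L+1$ never is. Context $j$ *fails*, and pays 0, if site $j$ is active and site $j+1$ is not. Otherwise it pays 1. Any tolerance $C<\epsilon/k$ satisfies $C<C_0$.

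Let $\rho_j=\delta(3/2)^j$, where $\delta\le(2/3)^L$ is the normalizing constant. Every policy fails in some context. Playing 0 everywhere fails only in context 0, so $\mathrm{OPT}=\delta$.

**Theorem 4 (Amplification of a rare conflict).**

*(a) Let $k\ge3$ and $L\ge3$. For every $\epsilon$, every $\theta_0$ and every $\eta\le1/4$, training by (4) satisfies*
$$\mathbb E\,\mathrm{Reg}(p_T)\ge\frac19-\frac{k^3}{3\epsilon\delta}\,\Gamma .$$
*The same holds for mixers $b_t(x)+\sum_i\omega_{i,t}(x)Q_i$ whose weights $\omega_{i,t}(x)\in[2/(k-1),1]$ are chosen arbitrarily from the past.*

*(b) Let $k=2$, and change the prior to $\rho_0=\delta$ and $\rho_1=\dots=\rho_L=(1-\delta)/L$. As $\delta\to0$, every balanced distribution has regret at least $(L+1-o(1))\,\mathrm{OPT}$.*

In a failing context, the recognized actions repair the failure by deactivating one site or activating the next. The flow toward the second repair is $k-1$ times the flow toward the first. Errors therefore multiply along the relay.

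### 4.4 Ablation: Removing the Weighting

**Proposition 1.** *In the relay game of Theorem 4(a) with $\epsilon\le1/3$, refit the same additive model exactly in each round, with weight 1 on all joint actions. From any initial policy, the greedy policy is optimal after $L$ rounds and remains so.*

Unweighted fitting thus solves the game with the same model and the same exploration rule. POW's long-run regret is at least $1/9$ even if it starts at the optimal policy.

## 5 Related Work

**Stable points of value factorization.** Wan et al. (2022) study self-transitions of the greedy action and remove suboptimal ones by changing targets and replay. Ye et al. (2022) construct local optima of gradient-trained value decomposition. Tao et al. (2026) analyze the stable points of Weighted QMIX, QPLEX and ResQ at a fixed joint history. Hu et al. (2025) study gradient flow in single-state games. Theorem 1 concerns utilities shared between histories, where every stable point can disappear. Proposition 1 uses the closed form for additive fits of Wang et al. (2021a).

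**Oscillation in reinforcement learning.** Greedy value-based methods can chatter or lack fixed points in particular partially observed problems (Gordon, 1996; Perkins and Pendrith, 2002). For POW, stable policies are absent in every problem without a centrally optimal policy. This includes one-step problems with fixed uniform data, where unweighted training is ordinary regression.

**Herding and perceptrons.** Our proof of Theorem 2 follows the idea behind herding and the perceptron cycling theorem (Block and Levin, 1970; Welling, 2009; Gelfand et al., 2010). Updates that never point outward must average to zero. The new step is to show that recognition forces this condition on a least-squares update. Exponential growth along a chain of constraints is also familiar from perceptron lower bounds (Minsky and Papert, 1969).

## 6 Conclusions and Limitations

The property that frees POW from suboptimal stable policies also prevents it from holding a decentralized compromise. Its greedy policies are then samples from an approximately balanced distribution. That distribution is near-optimal for one agent or for well-separated optima, up to the factors in Theorem 3. In general it can turn an arbitrarily rare conflict into constant regret.

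Our results assume converged auxiliary networks. The results on gradient training also assume fresh data, linear mixing and a refitted bias. They do not cover VDN without a bias, and we do not prove balance for nonlinear mixers. The bound in Theorem 4(a) is informative only when $\eta$ and $1/(\eta T)$ are polynomially small in $\epsilon\delta$. Larger tolerances are treated only in Theorem 1(c). We make no claim about the size of these effects in deep implementations, where lagging recognition may damp them.

## References

- H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 1967.
- A. Gelfand et al. On herding and the perceptron cycling theorem. *NeurIPS*, 2010.
- G. Gordon. Chattering in SARSA(λ). Carnegie Mellon University report, 1996.
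- T. Hu et al. Beyond monotonicity: Revisiting factorization principles in multi-agent Q-learning. arXiv:2511.09792, 2025.
- C. Huang et al. Potentially optimal joint actions recognition for cooperative multi-agent reinforcement learning. arXiv:2405.08036, 2024.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- R. Nair et al. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. *IJCAI*, 2003.
- F. Oliehoek and C. Amato. *A Concise Introduction to Decentralized POMDPs*. Springer, 2016.
- T. Perkins and M. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. *ICML*, 2002.
- T. Rashid et al. Monotonic value function factorisation for deep multi-agent reinforcement learning. *JMLR*, 2020a.
- T. Rashid et al. Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning. *NeurIPS*, 2020b.
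- T. Robertson, F. T. Wright and R. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.
- M. J. Smith. The stability of a dynamic model of traffic assignment. *Transportation Science*, 1984.
- P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.
- L. Tao et al. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.
- L. Wan et al. Greedy-based value representation for optimal coordination in multi-agent reinforcement learning. *ICML*, 2022.
- J. Wang et al. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021a.
- J. Wang et al. QPLEX: Duplex dueling multi-agent Q-learning. *ICLR*, 2021b.
- M. Welling. Herding dynamical weights to learn. *ICML*, 2009.
- J. Ye et al. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2022.

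## A Relationship to Related Works

**Theorem 1 vs. the POW guarantee.** Huang et al. (2024) improve a suboptimal $Q_{tot}$ by making the optimal joint action greedy at one joint history. Their competitor need not be additive, and it may be unavailable when utilities are shared between histories. Our competitor is additive and decentralized in all contexts at once.

**Lemma 1 vs. isotonic regression.** The truncation formula for $Q_r$ is Lemma 1 of Huang et al. (2024). The fit is isotonic regression for a tree order. Its pooled value and the sign property of its residual are classical (Robertson et al., 1988), and we include the short proof.

**Theorem 3 vs. nearest neighbors.** For one agent with all-or-nothing payoffs, the factor 2 for probability matching is that of Cover and Hart (1967). Part (a) allows arbitrary payoffs, and part (b) allows teams. The flow in Definition 1 resembles the pairwise comparison dynamics of Smith (1984), except that positive parts are taken before the hidden state is averaged out.

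## B Proof of Theorems

Write $\langle f,g\rangle_\pi=\sum_xd_\pi(x)\sum_{a\in A_r(x)}\mu_\pi(a\mid x)f(x,a)g(x,a)$, so that $2\mathcal L_\pi(f)=\|Q^\pi-f\|_\pi^2$. Let $e=\epsilon/k$ and $q=1-(k-1)e\ge1/k$. These are the probabilities of a given non-greedy individual action and of the greedy one.

### B.1 Lemma 1

*Equation (2) has a unique solution $V$. The recognition module satisfies $Q_r(\hat a)=V$ and $Q_r(a)=\min(V,Q(a))$ for $a\ne\hat a$. If $\hat a$ maximizes $Q$, then $V=Q(\hat a)$. Otherwise $Q(\hat a)<V<\max Q$. For every $h$,*
$$\sum_a\mu(a)\big(Q(a)-Q_r(a)\big)h(a)=\sum_aF(a)\big(h(a)-h(\hat a)\big). \tag{6}$$

*Proof.* Given $Q_r(\hat a)=V$, the best feasible value at $a\ne\hat a$ is $\min(V,Q(a))$. The remaining loss is
$$\mu(\hat a)(V-Q(\hat a))^2+\sum_{a\ne\hat a}\mu(a)(Q(a)-V)_+^2 .$$
It is strictly convex and coercive in $V$, and its derivative vanishes exactly at (2). Comparing the two sides of (2) at $V=Q(\hat a)$ and at $V=\max Q$ gives the stated range.

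For $a\ne\hat a$ we have $\mu(a)(Q(a)-Q_r(a))=F(a)$. At $\hat a$, the same quantity equals $-\sum_aF(a)$ by (2). This proves (6). ∎

For any $C$, the difference $Q-Q_r$ vanishes outside $A_r$. For $C<C_0$, we also have $Q_r=V$ on $A_r$, so (6) becomes (3).

### B.2 Theorem 1 (Characterization of stable policies)

Let $C<C_0$, and let $f$ be maximal at $\pi(x)$ in every context. Then (3) gives
$$\langle Q^\pi-V_\pi,f-V_\pi\rangle_\pi=\sum_{x,a}d_\pi(x)F_\pi(x,a)\big(f(x,a)-f(x,\pi(x))\big)\le0. \tag{7}$$

**(a)** If $\pi$ is centrally optimal, then $Q^\pi=V_\pi$ on every recognized set. The model $f=V_\pi$ has zero loss, so $\pi$ is stable.

Suppose that $\pi$ is not centrally optimal. Expanding the square and using (7) gives $\mathcal L_\pi(f)\ge\mathcal L_\pi(V_\pi)$ for every $f$ maximal at $\pi$. Let
$$H(x,a)=\sum_i\mathbf 1[a_i\ne\pi_i(\tau_i(x))].$$
By Lemma 1 some flow is positive, so (3) gives
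$$\langle Q^\pi-V_\pi,H\rangle_\pi=\sum_{x,a}d_\pi(x)F_\pi(x,a)H(x,a)>0. \tag{8}$$
For small $s>0$, the additive model $V_\pi+sH$ therefore has smaller loss than $V_\pi$. Hence no minimizer is maximal at $\pi$.

**(b)** Stationarity in the directions $f$ and $V_\pi$ gives $\langle Q^\pi-f,f-V_\pi\rangle_\pi=0$. By (7),
$$\|f-V_\pi\|_\pi^2=\langle Q^\pi-V_\pi,f-V_\pi\rangle_\pi\le0 .$$
So $f(x,\cdot)=V_\pi(x)$ on $A_r(x)$. This set contains $\pi(x)$ and every maximizer of $Q^\pi(x,\cdot)$. If $f(x,\cdot)$ has a unique maximizer, these actions coincide.

**(c)** Put $E=Q^\pi-Q_r$ and $D(x)=V_\pi(x)-Q^\pi(x,\pi(x))\ge0$. By (6), $\langle E,Q_r\rangle_\pi=0$, and $\langle E,f\rangle_\pi\le0$ for every $f$ maximal at $\pi$. Writing $Q^\pi-f=E+(Q_r-f)$ shows that such an $f$ has $2\mathcal L_\pi(f)\ge\|E\|_\pi^2$.

Compare it with the monotonic model
$$f'(x,a)=Q^\pi(x,\pi(x))+D(x)\max_i\mathbf 1[a_i\ne\pi_i(\tau_i(x))].$$
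Its residual is zero at $\pi(x)$. It equals $E$ on the other actions that reach the plane, and has absolute value at most $C$ on the rest of $A_r(x)$. Hence
$$2\mathcal L_\pi(f')\le\|E\|_\pi^2-\sum_xd_\pi(x)\mu_\pi(\pi(x)\mid x)D(x)^2+C^2 .$$
Stability now implies the stated inequality.

For $\epsilon=1$, (2) gives $\max Q-V\le D$, so the regret in context $x$ is at most $2D(x)$. In a one-step problem, Jensen's inequality yields $\mathrm{Reg}(\pi)\le2C\sqrt N$. ∎

### B.3 Lemma 2

*Run (4) with $\eta\le1/(2n)$ and features $\phi_t$ determined by the past, where $\|\phi_t(x,a)\|^2\le n$. Suppose that $\pi_t(x)$ maximizes $\langle\theta_t,\phi_t(x,\cdot)\rangle$ for every $x$. Define $v_t$ by (5) using $\pi_t$ and $\phi_t$. Put $M_t=-\langle\theta_t,v_t\rangle$ and $S_t=\|f_t-V_{\pi_t}\|_{\pi_t}^2$. Then $M_t\ge0$, and*
$$\frac1T\sum_{t<T}\mathbb E(2M_t+S_t)\le B,\qquad \mathbb E\Big\|\frac1T\sum_{t<T}v_t\Big\|\le\Gamma .$$

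*Proof.* Greediness gives $M_t\ge0$. Let $\bar\phi_t(x)$ be the mean of $\phi_t(x,\cdot)$ under $\mu_{\pi_t}$ conditioned on $A_r(x)$. By (3) with $h=1$, the corresponding mean of the target is $V_{\pi_t}(x)$. The optimal bias therefore gives
$$f_t=V_{\pi_t}+\langle\theta_t,\phi_t-\bar\phi_t\rangle .$$
Define
$$\Sigma_t=\sum_xd_{\pi_t}(x)\sum_{a\in A_r(x)}\mu_{\pi_t}(a\mid x)(\phi_t-\bar\phi_t)(\phi_t-\bar\phi_t)^\top .$$
This matrix is positive semidefinite with trace at most $n$. Also $S_t=\theta_t^\top\Sigma_t\theta_t$, so $\|\Sigma_t\theta_t\|^2\le nS_t$.

Let $\mathbb E_t$ denote expectation given the past. By (3) and $|y-V_{\pi_t}(x)|\le R$,
$$\mathbb E_tg_t=v_t-\Sigma_t\theta_t,\qquad \mathbb E_t\|g_t\|^2\le2n(R^2+S_t).$$
By Jensen's inequality, these also hold for minibatch and full gradients. Since $2n\eta\le1$,
$$\mathbb E_t\|\theta_{t+1}\|^2\le\|\theta_t\|^2-\eta(2M_t+S_t)+2n\eta^2R^2 .$$
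Summing over $t$ proves the first bound. It also gives $\mathbb E\|\theta_T\|^2\le\eta TB$.

Let $\xi_t=g_t-\mathbb E_tg_t$. Summing the updates gives
$$\frac1T\sum_tv_t=\frac{\theta_T-\theta_0}{\eta T}+\frac1T\sum_t\Sigma_t\theta_t-\frac1T\sum_t\xi_t .$$
The first term has expected norm at most $2\sqrt{B/(\eta T)}$, and the second at most $\sqrt{nB}$. The $\xi_t$ are martingale differences, so the third has second moment at most $2n(R^2+B)/T\le2B/(\eta T)$. Since $2+\sqrt2<4$, the second bound follows. ∎

### B.4 Theorem 2 (Long-run behavior of weighted training)

**(a)** Apply Lemma 2 with $\phi_t=\phi$. The map $p\mapsto v(p)$ is linear on a compact simplex, and $\Gamma\to0$ in the stated limit. Its zero set is therefore a nonempty polytope. Outside any neighborhood of that polytope, $\|v(p)\|$ is bounded away from zero. Markov's inequality gives convergence in probability.

A centrally optimal policy has no flow, so $v(\pi)=0$. For any other policy, let $\psi(i,\tau_i,z)=\mathbf 1[z\ne\pi_i(\tau_i)]$. Then $\langle\psi,v(\pi)\rangle$ is the positive quantity in (8).

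**(b)** Let $a^*$ be optimal at $x$, and suppose that $\pi_i(\tau_i(x))\ne z$. Then $\pi(x)$ is not optimal, so $F_\pi(x,a^*)>0$ by Lemma 1. Let $c>0$ be the minimum of $\rho(x)F_\pi(x,a^*)$ over these finitely many policies.

For each such policy, coordinate $(i,\tau_i(x),z)$ of (5) has no negative terms, so it is at least $c$. A balanced distribution therefore cannot be supported on these policies alone.

Finally, $M_t$ is a sum of flows multiplied by nonnegative utility gaps. Keeping only the term of $x$, $a^*$ and agent $i$ shows that $M_t$ is at least $c$ times the stated gap. Lemma 2 gives the claim with $K=1/(2c)$. ∎

### B.5 Theorem 3 (Sharp regret factors)

**(a)** Regret and balance both decompose over observations, so condition on one observation. Let $p_z$ be the probability of playing $z$. Let $r_z(x)$ be the regret of $z$ in context $x$, and put $R_z=\mathbb E\,r_z$. Choose an action $c$ that minimizes $R_z$.

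When $z$ is greedy, put $h_z=\max Q-V\ge0$ and $\varphi_{zz'}=(h_z-r_{z'})_+$. The flow from $z$ to $z'$ is $e\varphi_{zz'}$. With $\lambda=e/q\le1$, equation (2) reads
$$r_z=h_z+\lambda\sum_{z'\ne z}\varphi_{zz'} .$$
Let $\Lambda=1+\lambda(k-1)$. For $z\ne c$, the inequalities $\varphi_{zz'}\le h_z$ and $h_z\le r_c+\varphi_{zc}$ give
$$r_z\le(1+\lambda(k-2))h_z+\lambda\varphi_{zc}\le(k-1)r_c+\Lambda\varphi_{zc}.$$
Let $\Phi=\sum_{z\ne c}\varphi_{cz}$. Then $\Phi\le(k-1)h_c=(k-1)(r_c-\lambda\Phi)$, so $\Lambda\Phi\le(k-1)r_c$.

Balance at $c$ says that $\sum_{z\ne c}p_z\mathbb E\varphi_{zc}=p_c\mathbb E\Phi$. Therefore
$$\sum_zp_zR_z\le p_cR_c+(1-p_c)(k-1)R_c+p_c(k-1)R_c\le kR_c .$$

For sharpness, take one observation and $k$ hidden contexts. In context $z$, action $z$ pays 0 and all other actions pay 1. The mean flow from $z$ to each other action is a fixed multiple of $\rho_z$. Balance thus holds exactly when $p_z\rho_z$ is constant. The regret is then $k/\sum_z\rho_z^{-1}$, while $\mathrm{OPT}=\min_z\rho_z$. Their ratio tends to $k$ when one $\rho_z$ tends to zero and the others are equal.

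**(b)** Let $r$ be the regret of $\pi(x)$ in context $x$. Since $r/2\le\Delta$, the value $V=\max Q-r/2$ solves (2), and only $a^*(x)$ receives flow. Hence
$$v(\pi)=\frac1{2N}\,\mathbb E_x\Big[r\,\big(\phi(x,a^*(x))-\phi(x,\pi(x))\big)\Big]. \tag{9}$$
Let $\pi^\circ$ attain $\mathrm{OPT}$, and let $H(x,a)$ be the Hamming distance from $a$ to $\pi^\circ(x)$. This is a linear function of $\phi(x,a)$. Taking expectations over $x\sim\rho$ and $\pi\sim p$, balance gives
$$\mathbb E[rH(x,\pi(x))]=\mathbb E[rH(x,a^*(x))]\le\kappa\Delta n\Pr[a^*(x)\ne\pi^\circ(x)]\le\kappa n\,\mathrm{OPT}.$$
The event $\pi(x)\ne\pi^\circ(x)$ therefore contributes at most $\kappa n\,\mathrm{OPT}$ to the regret. Its complement contributes at most $\mathrm{OPT}$.

If $\kappa=1$, then $r=\Delta$ whenever the difference in (9) is nonzero. The coordinates of $v(p)=0$ are then the probability-matching equations.

For sharpness, let $\Delta=1$ and give the agents no information. Let $a^*=(1,\dots,1)$ with probability $\delta<1/2$, and $a^*=(0,\dots,0)$ otherwise. Playing 1 independently with probability $\delta$, and 0 otherwise, is balanced. Its regret is
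$$1-(1-\delta)^{n+1}-\delta^{n+1}=(n+1-o(1))\,\delta,$$
and $\mathrm{OPT}=\delta$. ∎

### B.6 Theorem 4 (Amplification of a rare conflict)

**The flows.** A successful context has plane 1 and no flow. Suppose that context $j$ fails. The probability that exploration produces a success is
$$\sigma_0=1-q,\qquad \sigma_j=1-(1-e)q\quad(0<j<L),\qquad \sigma_L=e .$$
Put $Z_j=\sigma_j+q^2\le1$. The values $Z_1,\dots,Z_{L-1}$ equal a common $Z$, and $Z_0\le Z$.

By (2), the plane is $\sigma_j/Z_j\ge e$, which shows that $C_0\ge\epsilon/k$. Each successful joint action $a$ receives flow $\mu(a)q^2/Z_j$. Write $\nu_j=eq^2/Z_j$.

- If $j\ge1$, every joint action with action 0 at site $j$ succeeds. The flow into that individual action is $\nu_j$.
- If $j<L$, every joint action with a nonzero action at site $j+1$ succeeds. The flow out of action 0 at that site is $(k-1)\nu_j$.

**(a)** Take numbers $c_j\ge0$ with $c_0=c_{L+1}=0$. Let $\psi$ have entry $-c_j$ at action 0 of site $j$, and zero elsewhere. We include the mixing weights in the features $\phi_t$, so Lemma 2 applies. Since the weights lie in $[2/(k-1),1]$,
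$$\langle\psi,v_t\rangle\ge\sum_{j\text{ fails under }\pi_t}\rho_j\nu_j\,(2c_{j+1}-c_j). \tag{10}$$
For $0\le j\le L$, choose
$$u_j=\frac{1/9-\rho_j}{\rho_j\nu_j},\qquad s_j=\sum_{l\le j}2^lu_l,\qquad c_{j+1}=2^{-j-1}(s_j)_+ ,$$
and put $s_{-1}=c_0=0$. We check three properties.

*First, $2c_{j+1}-c_j\ge u_j$.* Since $\rho_j$ increases, once some $u_j$ is negative, all later ones are. The negative part of $s_j$ is therefore nondecreasing. This gives $(s_j)_+-(s_{j-1})_+\ge s_j-s_{j-1}=2^ju_j$.

*Second, $c_{L+1}=0$.* We have $\rho_{L-i}\ge\frac13(2/3)^i$. Put $\beta_i=\frac13\,2^{-i}-\frac19(3/4)^i$. Up to a positive factor, $-s_L$ equals
$$\sum_{i=0}^LZ_{L-i}\Big(\frac34\Big)^i\Big(\rho_{L-i}-\frac19\Big)\ \ge\ \sum_{i=0}^LZ_{L-i}\,\beta_i .$$
Here $\beta_0>0$, and $\beta_i<0$ for $i\ge3$. Since $L\ge3$ and $Z_0\le Z$, the last sum is at least
$$Z\sum_{i\ge1}\beta_i=Z\Big(\frac13-\frac13\Big)=0 .$$

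*Third, $\|\psi\|\le k^3/(3\epsilon\delta)$.* Since $\nu_j\ge\epsilon/k^3$,
$$c_j\le2^{-j}\frac{k^3}{9\epsilon\delta}\sum_{l<j}\Big(\frac43\Big)^l\le\frac{k^3}{3\epsilon\delta}\Big(\frac23\Big)^j .$$
The claim follows from $\sum_{j\ge1}(4/9)^j<1$.

By the first property, each term of (10) is at least $1/9-\rho_j$. The regret of $\pi_t$ is the sum of $\rho_j$ over its failing contexts, and there is at least one. Hence, at every step,
$$\mathrm{Reg}(\pi_t)+\langle\psi,v_t\rangle\ge\frac19 .$$
Averaging over $t$ and applying the Cauchy–Schwarz inequality and Lemma 2 proves (a).

**(b)** Let $P_j$ be the probability that context $j$ fails under a balanced distribution. For $k=2$, balance at action 0 of each site $1,\dots,L$ shows that $\rho_jP_j/Z_j$ does not depend on $j$. Also $Z_0=Z_L=1-e+e^2\ge3/4$ and $Z=1$. Hence
$$\delta P_0\le\rho_jP_j\le\tfrac43\,\delta P_0\qquad\text{for all }j.$$
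As $\delta\to0$, we get $P_j\to0$ for $j\ge1$. Since $\sum_jP_j\ge1$, it follows that $P_0\to1$. The regret is at least $(L+1)\delta P_0$, while $\mathrm{OPT}=\delta$ for small $\delta$. ∎

### B.7 Proposition 1

Exploration is a product distribution, so the main effects and the interaction of the payoff are orthogonal. After fitting the bias, the unweighted squared error in context $x$ is a constant plus
$$\sum_i\mathrm{Var}_{a_i}\big(\mathbb E[Q(x,a)\mid a_i]-Q_i(\tau_i(x),a_i)\big).$$
A site has the same action distribution in both contexts that contain it. Up to a constant, its fitted utility is therefore the $\rho$-weighted mean of these two conditional expectations.

At site $j\in\{1,\dots,L\}$, the fitted advantage of action 0 over any other action is thus a positive multiple of
$$\rho_j\Pr[\text{site }j+1\text{ inactive}]-\rho_{j-1}\Pr[\text{site }j-1\text{ active}].$$
If $j=L$, or if site $j+1$ has greedy action 0, this is at least $\rho_{j-1}(\frac32q-1)$. That quantity is positive because $q>1-\epsilon\ge2/3$. By induction, from round $t\le L$ onward the sites $L-t+1,\dots,L$ have greedy action 0. ∎
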